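\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\vol}{\mathrm{vol}}

\title{The size of nearly sufficient statistics for total variation,\\ monotone and log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits are needed to store a sample of size $n$ with almost no loss of information about its density, in the sense of Le Cam. We begin with bounded log-densities on $[0,1]$ whose $k$th derivative has bounded total variation. For $B$ up to a constant fraction of $n$, the smallest worst-case deficiency of a $B$-bit statistic has exact order $\min\{1,n^{1/2}B^{-(k+1/2)}\}$. If the derivative is also nonincreasing, $n^{1/2}$ is replaced by $n^{(k+1)/(2k+3)}$. Both rates are attained by a two-pass refinement of the histogram. We then study all log-concave densities on $\R^d$ with bounded mean and with covariance eigenvalues bounded above and below. Up to logarithmic factors, the smallest asymptotically sufficient statistic has $n^{4/15}$, $n^{5/9}$ and $n^{8/9}$ bits for $d=1,2,3$. For $d\ge4$, no statistic with $o(n)$ bits is asymptotically sufficient. The lower bounds hold for every randomized statistic, even if it is only asked to preserve tests between two densities.
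\end{abstract}

\section{Introduction}

\subsection{Data reduction in density estimation}

Suppose that we observe independent $y_1,\ldots,y_n\sim f$ and wish to keep only a short summary of them. The usual choice is a histogram. \citet{ps} build their histogram trend filtering estimator on this step: they bin the data, and then fit the log-density to the counts under a total variation penalty. They single out the information lost by binning as a concern, and they address it by bounding the error of their estimator.

Such a bound covers one use of the data. Once the sample is discarded, the summary must also serve for any later test, confidence set or posterior. We therefore ask three questions.
\begin{enumerate}
\item How short can a summary be if it is to serve every such use?
\item Can an arbitrary encoding do better than one built from bins?
\item Do shape constraints change the answer?
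\end{enumerate}
We answer these questions up to constants for the total variation classes behind histogram trend filtering, and for their monotone subclasses. We answer the first up to logarithmic factors for log-concave densities in every dimension, under a normalization of location and scale.

Write $Y=(y_1,\ldots,y_n)$ and let $P_f^n$ be its law. A \emph{$B$-bit summary} $T$ is a possibly randomized function of $Y$ with at most $2^B$ values. Its law is $P_f^T$. For a class $\mathcal F$ of densities we measure the loss of information in three ways:
\begin{align*}
\kappa(T)&=\sup_{f,f'\in\mathcal F}\{\tv(P_f^n,P_{f'}^n)-\tv(P_f^T,P_{f'}^T)\},\\
\delta(T)&=\inf_\Gamma\sup_{f\in\mathcal F}\tv(P_f^n,\E_f\Gamma_T),\\
\eta(T)&=\inf_\Gamma\sup_{f\in\mathcal F}\E_f\,\tv\{P_f^n(\cdot\mid T),\Gamma_T\}.
\end{align*}
Here $\Gamma$ assigns a distribution $\Gamma_t$ on samples to each value $t$.

The \emph{testing loss} $\kappa$ is the largest increase in the sum of the two error probabilities of the best test between two densities. The \emph{deficiency} $\delta$ of \citet{lc64} bounds the increase in risk in every decision problem with loss in $[0,1]$. The \emph{insufficiency} $\eta$, a version of the quantity in \citet{lc74}, measures how far the law of the data given $T$ is from being free of $f$. The triangle inequality, data processing and convexity give
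\[
\kappa(T)/2\le\delta(T)\le\eta(T).
\]
We prove lower bounds for $\kappa$ and upper bounds for $\eta$, so our results hold for all three. A sequence of summaries is \emph{asymptotically sufficient} if its deficiency tends to zero.

Fix an integer $k\ge0$ and $V>0$, and write $g=\log f$. Our first two classes consist of densities on $[0,1]$:
\[
\mathcal V_k=\{f:\|g\|_\infty\le V,\ \mathrm{TV}(g^{(k)})\le V\},\qquad
\mathcal M_k=\{f\in\mathcal V_k:g^{(k)}\text{ is nonincreasing}\}.
\]
The class $\mathcal V_k$ corresponds to the total variation sieve of \citet{ps} with a fixed radius. The members of $\mathcal M_0$ are monotone, and those of $\mathcal M_1$ are log-concave.

\subsection{The refined histogram}\label{sec:ref}

Our summary for these classes makes two passes through the data. The first decides where fine resolution is needed, and the second records local polynomial moments at that resolution. A number $R\ge1$ controls its size.

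In the first pass, divide $[0,1]$ into $m=\lceil n^{1/(2k+3)}\rceil$ equal bins $I_j$ and record their counts $x_j$. Let $\Delta^{(k+1)}$ be the matrix of differences of order $k+1$ used in trend filtering. For the class $\mathcal M_k$, set
\begin{equation}\label{eq:z}
z_j=\Big(\frac mn\Big)^{1/2}\sum_{i=j-k-1}^{j}\big|(\Delta^{(k+1)}x)_i\big|,\qquad k+2\le j\le m-k-1,
\end{equation}
and $z_j=m$ for the remaining bins. For $\mathcal V_k$, set $z_j=0$ for all $j$. Let $L_j$ be the smallest integer with $2^{L_j}\ge R(1+z_j)$, and cut $I_j$ into $2^{L_j}$ equal cells. Thus, under the shape constraint, a bin is refined in proportion to the local trend filtering penalty of the counts.

For the second pass, consider the functions on $I_j$ that are polynomials of degree at most $k$ on each cell. They have the following orthogonal basis \citep{alpert}. There are $k+1$ Legendre polynomials on $I_j$. For each dyadic subinterval $J$ of $I_j$ at depth $l<L_j$, there are $k+1$ wavelets supported on $J$ and orthogonal to polynomials of degree at most $k$. We scale each basis function $\psi$ to have mean square one on its interval, so that it is bounded by a constant depending on $k$.

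We record $S_\psi=\sum_i\psi(y_i)$, rounded to the nearest multiple of
\begin{equation}\label{eq:step}
n^{-(2k+3)}\ \text{ for a Legendre polynomial},\qquad (n|J|)^{1/2}\,2^{-(k+1)(L_j-l)}\ \text{ for a wavelet}.
\end{equation}
The counts and multiples are written in a prefix code that spends $O\{\log(2+|q|)\}$ bits on an integer $q$. If the result exceeds $B-1$ bits, it is replaced by a single overflow symbol. We call this summary the \emph{refined histogram}.

\section{Connections with previous work}

Exact sufficiency is too strong a requirement for these models. Under regularity conditions, only exponential families have sufficient statistics of bounded dimension \citep{koopman}. The approximate notions of \citet{lc64,lc74} remove this obstacle, and lead to the question of how small a nearly sufficient statistic can be.

The closest earlier work is that of \citet{ht}. They ask for the shortest code from which the law of the sample can be reconstructed, with the error averaged over a prior. For smooth families with $p$ parameters, the answer is $(p/2)\log n$ to first order. We study the worst-case version of their question for infinite-dimensional classes, where we know of no earlier matching bounds. Their answer is the number of bits needed to describe the density to accuracy $n^{-1/2}$. We will see that this rule fails for $\mathcal V_k$ and $\mathcal M_k$ by a power of $n$.

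Fine binning is known to be asymptotically sufficient under smoothness conditions. This is a step in proofs of equivalence with Gaussian models \citep{carter,bclz}. Those results concern particular reductions and give no lower bound for arbitrary ones. Other work counts the storage needed for estimation alone; see \citet{zl} for Sobolev classes and \citet{jacobs} for histograms under Wasserstein loss.

Our proofs use several known ideas. The Fisher information kept by a short message is controlled by its length \citep{bho}, and related contraction bounds appear in \citet{act}. Lemma~\ref{lem:ker} is an inequality of this type. The strategy of hiding from the encoder which question will be asked comes from the index problem in communication complexity \citep{knr}. Under a shape constraint, the question can only be asked where the density has a knot, and so the knot itself has to be hidden. Lemma~\ref{lem:hid} deals with this.

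For log-concave densities we use the Fourier calculation behind ridgelets \citep{candes}, and coverings by Macbeath regions \citep{elr,bl}. The importance of nearly uniform densities on a ball is known from the estimation lower bounds of \citet{ks}.

\section{Main results}

\subsection{Total variation and monotone classes}

Define
\[
r_n(B)=\begin{cases}
\min\{1,\ n^{1/2}B^{-(k+1/2)}\}&\text{for }\mathcal V_k,\\[2pt]
\min\{1,\ n^{(k+1)/(2k+3)}B^{-(k+1/2)}\}&\text{for }\mathcal M_k.
\end{cases}
\]

\begin{theorem}\label{thm:one}
Let $\mathcal F$ be $\mathcal V_k$ or $\mathcal M_k$. There are positive constants $c,C,n_0$, depending only on $k$ and $V$, such that the following hold for $n\ge n_0$.
\begin{description}
\item[Part A.] If $1\le B\le n^2$, there is a deterministic $B$-bit summary with $\eta(T)\le Cr_n(B)$. When $r_n(B)<1$, it is the refined histogram with $R$ a small constant multiple of $B/m$.
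\item[Part B.] If $1\le B\le cn$, every $B$-bit summary has $\kappa(T)\ge c\,r_n(B)$.
\end{description}
\end{theorem}

It follows that asymptotically sufficient summaries with $B_n$ bits exist for $\mathcal M_k$ if and only if
\[
B_n\big/n^{\frac{2k+2}{(2k+1)(2k+3)}}\to\infty .
\]
For $\mathcal V_k$ with $k\ge1$, they exist if and only if $B_n/n^{1/(2k+1)}\to\infty$. For $\mathcal V_0$, they exist if $B_n/n\to\infty$, and they do not exist if $B_n\le cn$.

\subsection{Log-concave densities}

The class $\mathcal M_1$ excludes densities that vanish or have unbounded support. We now remove these restrictions and allow any dimension. For $V>1$, let $\mathcal L_d$ be the class of all log-concave densities on $\R^d$ whose mean has norm at most $V$ and whose covariance eigenvalues lie in $[1/V,V]$. Some such normalization is needed, since finitely many bits cannot record an arbitrary location. Set
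\[
\beta_1=\frac4{15},\qquad\beta_2=\frac59,\qquad\beta_3=\frac89,\qquad\beta_d=1\quad(d\ge4).
\]

\begin{theorem}\label{thm:lc}
Let $\mathcal F=\mathcal L_d$. There are positive constants $c,C,n_0$, depending only on $d$ and $V$, such that the following hold for $n\ge n_0$.
\begin{description}
\item[Part A.] There is a deterministic summary with at most $n^{\beta_d}(\log n)^C$ bits and $\eta(T)\le1/\log n$.
\item[Part B.] Every summary with at most $c\,n^{\beta_d}$ bits has $\kappa(T)\ge c$.
\end{description}
In particular, $\mathcal L_d$ has asymptotically sufficient summaries with $o(n)$ bits if and only if $d\le3$.
\end{theorem}

The summary in Part A stores observations near the edge of the sample individually, after rounding. For the others it stores counts and first moments in adaptively chosen cells. We do not claim that these cells can be chosen efficiently.

\section{Examples and discussion}

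\subsection{Comparison with estimation}

The Hellinger metric entropy of $\mathcal V_k$ at radius $\epsilon$ is $O(\epsilon^{-1/(k+1)})$ \citep{bs}. Hence an estimate with the usual Hellinger error $n^{-(k+1)/(2k+3)}$ can be stored in $O(n^{1/(2k+3)})$ bits. The true density can be described to accuracy $n^{-1/2}$ in $O(n^{1/(2k+2)})$ bits. Table~\ref{tab} shows that near sufficiency costs more than either.

\begin{table}[h]
\centering
\caption{\label{tab}Exponent of $n$ in the number of bits.}
\medskip
\begin{tabular}{lccc}
Class&Store an estimate&Describe $f$ to accuracy $n^{-1/2}$&Near sufficiency\\\hline
$\mathcal V_0$&$1/3$&$1/2$&$1$\\
$\mathcal M_0$&$1/3$&$1/2$&$2/3$\\
$\mathcal V_1$&$1/5$&$1/4$&$1/3$\\
$\mathcal M_1$&$1/5$&$1/4$&$4/15$\\
$\mathcal V_2$&$1/7$&$1/6$&$1/5$\\
$\mathcal M_2$&$1/7$&$1/6$&$6/35$
\end{tabular}
\end{table}

\citet{ps} recommend $10n^{2/5}$ bins, which take $O(n^{2/5}\log n)$ bits. For $k=0$, every summary of that size has testing loss bounded away from zero, even over monotone densities. For $k\ge1$, the refined histogram is asymptotically sufficient with polynomially fewer bits.

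\subsection{Where the exponents come from}

The following informal account may help in reading the proofs. Consider a decreasing density with $n^{1/3}$ steps, each of height about $n^{-1/3}$. The data cannot locate a step more precisely than $n^{-1/3}$. An analyst who is later given the locations, and a direction for each step, can nevertheless detect a joint shift of size $n^{-2/3}$, because evidence accumulates over the steps. The encoder does not know the locations, so it must keep resolution $n^{-2/3}$ everywhere.

Without monotonicity, a tall narrow spike can also go unnoticed, and the required resolution becomes $1/n$. With monotonicity, a large jump cannot be cancelled by a nearby one. It shows up in (\ref{eq:z}) and receives extra cells.

For log-concave densities the steps become creases along hyperplanes. Suppose that $m$ regions, each holding $N$ observations, can each hide a crease. Then the summary needs about $m\min\{m^{d/3},N\}$ bits. Regions in the bulk of a Gaussian give $m=n^{d/(d+4)}$ and $N=n/m$, which is the worst case, up to logarithms, except when $d=3$. In that dimension the bulk gives $n^{6/7}$, while a shell of width $n^{-1/9}$ around a ball gives $n^{8/9}$.

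\section{Conclusion}

We have found the order of the information lost by the best $B$-bit summary over $\mathcal V_k$ and $\mathcal M_k$, for $B$ up to a constant fraction of $n$. In this range no encoding improves on binned moments by more than a constant factor, and the monotonicity constraint reduces the required storage by a power of $n$. For normalized log-concave densities, sublinear storage is possible exactly in dimensions one to three. All of these statements concern the worst case over a class. The constants in Theorem~\ref{thm:one} and the logarithmic factors in Theorem~\ref{thm:lc} remain open.

\appendix
\section{Proof of technical results}

Constants $c,C$ depend only on $k,d,V$ unless stated otherwise, and may change from line to line. The symbol $\asymp$ means equality up to such constants, and $n$ is large. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For probability measures, $\tv\le H$, and $H^2$ is subadditive over products.

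We use two standard inequalities. McDiarmid's inequality states that $\mathrm P(W\ge\E W+t)\le\exp(-2t^2/\sum c_i^2)$ if $W$ is a function of independent variables and changing the $i$th changes $W$ by at most $c_i$. The Donsker--Varadhan inequality states that $\int F\,dP'\le\mathrm{KL}(P'\|P)+\log\int e^F dP$.

\subsection{Proof of Theorem \ref{thm:one}, Part A}

We begin with an approximate factorization criterion.

\begin{lemma}\label{lem:fac}
Let $T$ be a function of a sample of size $\ell$, with countably many values. Let $\Gamma_t$ be normalized Lebesgue measure on $\{T=t\}$ when this set has finite positive measure, and arbitrary otherwise. Suppose that $\tilde f\ge0$ is integrable and that, for some function $a$,
\[
e^{-\gamma}a(T)\le\prod_{i=1}^{\ell}\tilde f(y_i)\le e^{\gamma}a(T)\quad\text{for all samples}.
\]
Then $\E_fH^2\{P_f^\ell(\cdot\mid T),\Gamma_T\}\le C\{\gamma^2+\ell H^2(f,\tilde f)\}$.
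\end{lemma}

\begin{proof}
The claim is trivial if $\int\tilde f=0$. Otherwise normalize $\tilde f$, which at most doubles $H(f,\tilde f)$. Let $\tilde P$ have density proportional to $a(T)$. Its log-ratio with $\prod\tilde f(y_i)$ is at most $2\gamma$ in absolute value, so $H^2(P_f^\ell,\tilde P)\le C\{\gamma^2+\ell H^2(f,\tilde f)\}$.

The conditional laws of $\tilde P$ given $T$ are the $\Gamma_t$. Put $P'=\E_f\Gamma_T$. By data processing, $H(P',\tilde P)\le H(P_f^\ell,\tilde P)$. The quantity to be bounded equals $H^2(P_f^\ell,P')$, which is therefore at most $4H^2(P_f^\ell,\tilde P)$.
\end{proof}

Note that $\Gamma$ does not depend on $f$, although $\tilde f$ and $a$ may. Also, merging some values of $T$ into an overflow symbol increases $\eta$ by at most their largest total probability over the class.

\begin{proof}[Proof of Part A]
If $r_n(B)=1$, a constant summary will do. Otherwise $B\ge cm^{1+1/(2k+1)}$. Take $R=c_1B/m$, with $c_1$ chosen at the end, so that $R\ge\log n$ for large $n$. Let $\nu=|dg^{(k)}|$ and $s_j=m\nu(I_j)$. Then $\sum_js_j\le Vm$ and $n\asymp m^{2k+3}$.

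\paragraph{The first pass.}
By Taylor's formula, $g$ is a polynomial of degree at most $k$ plus a function whose derivatives up to order $k$ are bounded by $V$. Since $g$ is bounded, so are all of $g,\ldots,g^{(k)}$.

For $k\ge1$, the measure $df^{(k)}$ equals $f\,dg^{(k)}$ plus a measure with bounded density. For $k=0$, increments of $f$ and $g$ have the same sign and comparable size. Hence $\tilde\nu=|df^{(k)}|$ has mass at most $C$, and on $\mathcal M_k$ we have $-df^{(k)}\ge c\,\nu-C\,dy$.

Let $N_i$ be the cardinal B-spline of degree $k+1$ supported on $I_i\cup\cdots\cup I_{i+k+1}$, normalized so that its translates sum to one. Peano's formula for differences gives
\[
\E(\Delta^{(k+1)}x)_i=\pm nm^{-(k+1)}\int N_i\,df^{(k)},
\]
with a sign that does not depend on $i$. The sum of the $N_i$ that appear in (\ref{eq:z}) is nonnegative, equals one on $I_j$, and has integral at most $C/m$. Also $\mathrm{Var}(x_j)\le Cn/m$. Thus, on $\mathcal M_k$, every interior bin satisfies
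\[
z_j\ge cs_j-C-\xi_j,\qquad\text{where }\xi_j\ge0\text{ and }\E\xi_j^2\le C.
\]
By Chebyshev's inequality, $\mathrm P(\xi_j>cs_j/2)\le C/s_j^2$. It follows that
\begin{equation}\label{eq:inv}
\E\{s_j^2/(1+z_j)\}\le C(1+s_j).
\end{equation}
This also holds for the boundary bins, where $z_j=m$ and $s_j\le Vm$.

The same formula gives $\E\sum_jz_j\le Cm$. One observation changes this sum by at most $C(m/n)^{1/2}$. By McDiarmid's inequality and a binomial tail bound, the event
\[
\mathcal E=\Big\{\sum_jz_j\le Cm,\ \max_jx_j\le Cn/m\Big\}
\]
fails with probability at most $e^{-cm}+me^{-cn/m}$, for both classes.

Given the counts, the assignment of observations to bins has a law free of $f$. We condition on this assignment and suppose that $\mathcal E$ holds. The observations are then independent, and those in $I_j$ have density $f/P_f(I_j)$.

\paragraph{The loss.}
Let $v$ be the orthogonal projection of $g$ onto the piecewise polynomials on $I_j$. On any interval $J$, the function $g$ is within $|J|^k\nu(J)$ of a polynomial of degree at most $k$. Hence $|g-v|\le C|J|^k\nu(J)$ on each cell $J$. Likewise, the coefficient in $v$ of a wavelet supported on $J$ is at most $C|J|^k\nu(J)$ in absolute value.

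Apply Lemma~\ref{lem:fac} in bin $j$, with $\tilde f=e^v/P_f(I_j)$. The Hellinger term is at most
\[
Cn\sum_{\text{cells }J\subset I_j}|J|^{2k+1}\nu(J)^2\le Cs_j^2\,2^{-(2k+1)L_j}.
\]
By (\ref{eq:step}), the summary determines the sum of $v(y_i)$ over the bin up to an error
\[
\gamma\le Cn^{-(2k+3)}+Cs_j\sum_{l<L_j}2^{-l(k+1/2)}2^{-(k+1)(L_j-l)}\le Cn^{-(2k+3)}+Cs_j2^{-(k+1/2)L_j}.
\]
The bins remain independent given the summary. Adding squared Hellinger distances and taking expectations, we bound the insufficiency before overflow by the supremum over $f$ of
\[
C\Big\{R^{-(2k+1)}\sum_j\E\frac{s_j^2}{1+z_j}\Big\}^{1/2}+Cm^{1/2}n^{-(2k+3)}+\mathrm P(\mathcal E^c).
\]
The sum is at most $V^2m^2$ on $\mathcal V_k$, and at most $Cm$ on $\mathcal M_k$ by (\ref{eq:inv}). In both cases the first term is at most $Cr_n(B)$. The other terms are smaller, since $r_n(B)\ge n^{-(2k+1)}$.

\paragraph{The length.}
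Let $W=\sum_\psi|S_\psi|/(n|J|)^{1/2}$, where the sum is over the recorded wavelets. A wavelet at depth $l$ costs at most $C\{L_j-l+|S_\psi|/(n|J|)^{1/2}\}$ bits. The code therefore has length at most
\[
C\Big(m\log n+\sum_j2^{L_j}+W\Big)\le C(mR+W).
\]
Conditionally, $S_\psi$ has variance at most $Cn|J|$. Because $\psi$ is orthogonal to polynomials, its mean is at most $Cn|J|^{k+1}\tilde\nu(J)$ in absolute value. Summing over depths gives
\[
\E W\le CmR+Cn^{1/2}m^{-(k+1/2)}\le CmR.
\]
Moving an observation within $I_j$ changes $W$ by at most $C(2^{L_j}m/n)^{1/2}$. On $\mathcal E$, the squares of these bounds sum to at most $CmR$. So the length is at most $CmR$, except with probability $e^{-cmR}$. For small $c_1$ this is at most $B-1$, and the probability of overflow is negligible compared with $r_n(B)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}, Part B}\label{sec:low}

The first lemma says that a short summary explains little of a sample sum chosen at random from many nearly orthogonal ones.

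\begin{lemma}\label{lem:ker}
Let $Y\sim P^n$ and let $T$ be a $B$-bit summary. Let $h$ be a random function, independent of $(Y,T)$, with $\int h\,dP=0$. Suppose that $D\ge B\ge1$ and that, for all $F\in L^2(P)$,
\[
\sup_y\E h(y)^2\le\frac{C_0}D,\qquad n\E\int h^2dP\le C_0,\qquad n\E\Big(\int Fh\,dP\Big)^2\le\frac{C_0}D\int F^2dP.
\]
Then $\E[\{\E(\sum_ih(y_i)\mid T,h)\}^2]\le3C_0(B/D)^{1/2}$.
\end{lemma}

\begin{proof}
Put $\Sigma(y,y')=\E\{h(y)h(y')\}$ and $F_Y(y)=\sum_i\Sigma(y_i,y)$. Let $Y'$ be a conditionally independent copy of $Y$ given $T$. The quantity to be bounded is $v=\E\sum_iF_Y(y_i')$.

The mutual information of $Y$ and $Y'$ is at most $B$. Apply the Donsker--Varadhan inequality to the law of $Y'$ given $Y$, and then Jensen's inequality. For $\lambda=(BD)^{1/2}/C_0$ this gives
\[
\lambda v\le B+n\log\int\E e^{\lambda F_Y(y)}\,dP(y).
\]
The terms of $\lambda F_Y(y)$ are independent, centered, and bounded by $\lambda C_0/D\le1$. By Cauchy--Schwarz,
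\[
\Big\{\int F\,\Sigma(\cdot,y)\,dP\Big\}^2\le\Sigma(y,y)\,\E\Big(\int Fh\,dP\Big)^2,
\]
so the third condition gives $n\int\Sigma(\cdot,y)^2dP\le C_0\Sigma(y,y)/D$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
\[
\E e^{\lambda F_Y(y)}\le\exp\{B\Sigma(y,y)/C_0\}\le1+2B\Sigma(y,y)/C_0,
\]
because the exponent is at most $B/D\le1$. The second condition now yields $\lambda v\le3B$.
\end{proof}

For the next lemma, let $f_0$ be a density and let $A_1,\ldots,A_m$ be disjoint sets with $N/C_0\le nP_{f_0}(A_j)\le N$. Let $\mu_j$ be $P_{f_0}$ conditioned on $A_j$. Norms and inner products on $A_j$ refer to $\mu_j$. Suppose that $u_{j,s}$ and $\phi_{j,s}$ are functions supported on $A_j$, with $\mu_j$-mean zero, indexed by a random parameter $s$. In the applications, $u_{j,s}$ creates a knot at a hidden position and $\phi_{j,s}$ perturbs it.

\begin{lemma}\label{lem:hid}
Suppose that $1\le K\le N$ and that the following conditions hold.
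\begin{enumerate}
\item[(i)] $|u_{j,s}|\le aN^{-1/2}$.
\item[(ii)] $\|\phi_{j,s}\|=1$, $\ \phi_{j,s}^2\le C_0N$, and $\sup_y\E_s\phi_{j,s}(y)^2\le C_0$.
\item[(iii)] $\E_s\langle F,\phi_{j,s}\rangle^2\le C_0\|F\|^2/K$ for all $F$.
\item[(iv)] $f_0\{1+\sum_j(u_{j,s_j}+\theta_j\phi_{j,s_j})\}\in\mathcal F$ for all $s_1,\ldots,s_m$ and all $|\theta_j|\le\epsilon(mN)^{-1/2}$.
\end{enumerate}
There is $c_0>0$, depending only on $C_0$, such that if $a,\epsilon\le c_0$ and $1\le B\le c_0mK$, then every $B$-bit summary has $\kappa(T)\ge c_0\epsilon$.
\end{lemma}

\begin{proof}
In this proof constants depend only on $C_0$. Draw $\mathbf s=(s_1,\ldots,s_m)$ and uniform signs $\sigma_1,\ldots,\sigma_m$, all independently. Let $f_{\mathbf s}$ be the density in (iv) with $\theta_j=0$, and let $f_{\mathbf s,\sigma}$ be the one with $\theta_j=\sigma_j\epsilon(mN)^{-1/2}$. Put
\[
w_j=\frac{\phi_{j,s_j}}{1+u_{j,s_j}},\qquad Z_j=N^{-1/2}\sum_iw_j(y_i),\qquad S=\epsilon m^{-1/2}\sum_j\sigma_jZ_j.
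\]

\paragraph{Reduction to scores.}
Under $f_{\mathbf s}$, the $w_j$ are centered and have disjoint supports, and $n\int w_j^2f_{\mathbf s}\asymp N$. By (ii), $\E Z_j^4\le C$, $\E S^2\asymp\epsilon^2$ and $\E S^4\le C\epsilon^4$. H\"older's inequality then gives $\E|S|\ge c\epsilon$.

The likelihood ratio of $f_{\mathbf s,\sigma}$ to $f_{\mathbf s}$ is a product of $n$ independent factors. Its expansion is $1+S$ plus a remainder whose second moment is $(1+\E S^2/n)^n-1-\E S^2\le C\epsilon^4$. The likelihood ratio of the summary is its conditional expectation given $T$. Hence
\[
2\kappa(T)\ge c\epsilon-C\epsilon^2-\E_{f_{\mathbf s}}|\E_{f_{\mathbf s}}(S\mid T)|.
\]
Let $j$ be uniform on $\{1,\ldots,m\}$ and put $\bar Z=\E_{f_{\mathbf s}}(Z_j\mid T)$. After averaging over $\sigma$ and $\mathbf s$, the last term is at most
\[
\epsilon(\E\bar Z^2)^{1/2}\le\epsilon(\E|\bar Z|)^{1/3}(\E\bar Z^4)^{1/6}\le C\epsilon(\E|\bar Z|)^{1/3}.
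\]
It is therefore enough to prove that
\begin{equation}\label{eq:goal}
\E|\bar Z|\le Ca+C\{B/(mK)\}^{1/4}.
\end{equation}

\paragraph{Resampling one knot.}
Obtain $\mathbf s'$ from $\mathbf s$ by drawing its $j$th coordinate afresh. Then $(j,s_j)$ is independent of $\mathbf s'$. By (i), the $\chi^2$ divergence of $P^n_{f_{\mathbf s'}}$ from $P^n_{f_{\mathbf s}}$ is at most $e^{Ca^2}-1$. For fixed $j,\mathbf s,\mathbf s'$, let $\zeta(T)$ be the sign of $\bar Z$. By Cauchy--Schwarz,
\[
\E_{f_{\mathbf s}}|\bar Z|=\E_{f_{\mathbf s}}\{Z_j\zeta(T)\}\le\E_{f_{\mathbf s'}}\{Z_j\zeta(T)\}+Ca.
\]
Put $h=N^{-1/2}(\phi_{j,s_j}-\int\phi_{j,s_j}f_{\mathbf s'})$. Under $f_{\mathbf s'}$, the difference $Z_j-\sum_ih(y_i)$ has mean
\[
N^{-1/2}nP_{f_0}(A_j)\langle w_j,u_{j,s_j'}-u_{j,s_j}\rangle,
\]
which is at most $Ca$ in absolute value. Its variance is at most $Ca^2$, because $|w_j-\phi_{j,s_j}|\le2a|\phi_{j,s_j}|$. Therefore
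\[
\E_{f_{\mathbf s}}|\bar Z|\le\E_{f_{\mathbf s'}}\Big|\E_{f_{\mathbf s'}}\Big(\sum_ih(y_i)\,\Big|\,T\Big)\Big|+Ca.
\]

Now condition on $\mathbf s'$ and average over $(j,s_j)$. We check the conditions of Lemma~\ref{lem:ker} with $P=P_{f_{\mathbf s'}}$ and $D=mK$. Each point lies in at most one block, and $|\int\phi_{j,s_j}f_{\mathbf s'}|\le P_{f_0}(A_j)\le C/m$. So (ii) gives $\E h(y)^2\le C/(mN)\le C/D$ and $n\E\int h^2dP\le C$. For the third condition we may center $F$, and then (iii) gives
\[
n\E\Big(\int Fh\,dP\Big)^2\le\frac{Cn}{mNK}\sum_jP_{f_0}(A_j)^2\int F^2d\mu_j\le\frac CD\int F^2dP.
\]
Lemma~\ref{lem:ker} proves (\ref{eq:goal}).
\end{proof}

\paragraph{The perturbations.}
We give one construction for all dimensions. Suppose that each $A_j$ is an affine image of $[-1,1]^d$ on which $f_0$ varies by at most a constant factor. We work in the coordinates $x$ of this cube.

Let $\chi\ge0$ be smooth, supported in the open unit ball, and equal to one for $|x|\le1/2$. Let $\varphi$ be the $d$th derivative of a nonzero smooth function supported in $[-1,1]$. Let $s=(\omega,t)$, where $t$ is uniform on $[-1/4,1/4]$ and $\omega$ is an independent uniform unit vector. For $d=1$ take $\omega=1$. For $R$ at least a large constant, put
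\[
\psi_s(x)=\chi(x)\,\varphi\{R(\omega\cdot x-t)\}.
\]
Then $\|\psi_s\|^2\asymp1/R$, $\int|\psi_s|\le C/R$ and $\E_s\psi_s(x)^2\le C/R$.

The Fourier transform of $\varphi$ satisfies $|\hat\varphi(\xi)|^2\le C|\xi|^{d-1}$. Plancherel's theorem in $t$, followed by polar coordinates, gives
\begin{equation}\label{eq:frame}
\E_s\Big(\int F\psi_s\,dx\Big)^2\le\frac C{R^2}\,\E_\omega\int_\R|\widehat{F\chi}(\xi\omega)|^2|\hat\varphi(\xi/R)|^2d\xi\le\frac C{R^{d+1}}\int F^2dx.
\end{equation}
For a function $p$ on $A_j$, write $p^\circ=p-c_p\chi$, with $c_p$ chosen so that $p^\circ$ has $\mu_j$-mean zero. We have $|c_{\psi_s}|\le C/R$, and $\E_sc_{\psi_s}^2\le CR^{-d-1}$ by (\ref{eq:frame}). Hence $\phi_{j,s}=\psi_s^\circ/\|\psi_s^\circ\|$ satisfies (ii) and (iii) with $K=R^d$, provided that $R^d\le N$.

Next, choose a smooth $\Phi$ that vanishes on $(-\infty,-2]$, with $\Phi^{(k+1)}$ supported in $[-2,2]$ and $\Phi^{(k+1)}\le-|\varphi^{(k+1)}|$. Put
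\[
u_{j,s}=\alpha\big[\chi(x)R^{-k}\Phi\{R(\omega\cdot x-t)\}\big]^\circ,\qquad\alpha=caN^{-1/2},
\]
so that (i) holds. Suppose that
\begin{equation}\label{eq:eps}
\epsilon\le ca\,m^{1/2}R^{-(k+1/2)}.
\end{equation}
Then each perturbation $p=u_{j,s}+\theta_j\phi_{j,s}$ in (iv) has the form $\alpha[\chi(x)G(\omega\cdot x-t)]^\circ$, where $G(v)=R^{-k}(\Phi+\vartheta\varphi)(Rv)$ and $|\vartheta|\le1$. Here $G^{(k+1)}\le0$ and $\int|G^{(k+1)}|\le C$, and the lower derivatives of $G$ are bounded on $[-2,2]$. By Leibniz's rule, the derivatives of $p$ up to order $k$ are $O(\alpha)$, and
\begin{equation}\label{eq:leib}
\nabla^{k+1}p=\alpha\,\chi(x)\,G^{(k+1)}(\omega\cdot x-t)\,\omega^{\otimes(k+1)}+O(\alpha).
\end{equation}

\begin{proof}[Proof of Part B]
For $\mathcal M_k$, take $f_0(y)\propto\exp(-c_2y^{k+1})$ with $c_2>0$ small. Let the blocks be $m=\lceil n^{1/(2k+3)}\rceil$ equal intervals. Then $N\asymp m^{2k+2}$ and $\alpha\asymp am^{-(k+1)}$.

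In the original coordinate, the total perturbation $p$ has derivatives up to order $k$ bounded by $Ca$. By (\ref{eq:leib}), $p^{(k+1)}\le Ca$ and $\int|p^{(k+1)}|\le Ca$. Since
\begin{equation}\label{eq:log}
\{\log(1+p)\}^{(k+1)}=p^{(k+1)}/(1+p)+O(a),
\end{equation}
condition (iv) holds when $a$ is a small constant.

Take $R=C\max\{1,B/m\}$. Then $B\le c_0mR$, and $R\le N$ when $B\le cn$. Lemma~\ref{lem:hid} and (\ref{eq:eps}) give
\[
\kappa(T)\ge c\min\{1,m^{1/2}R^{-(k+1/2)}\}\ge c\,r_n(B).
\]

For $\mathcal V_k$, take $f_0=1$, a single block, $N=n$, $u_{1,s}=0$ and $R=CB$. If $|\theta|\le caR^{-(k+1/2)}$, then $p=\theta\phi_{1,s}$ has derivatives up to order $k$ bounded by $Ca$, and $\int|p^{(k+1)}|\le Ca$. By (\ref{eq:log}), condition (iv) holds with $\epsilon=c\min\{1,n^{1/2}R^{-(k+1/2)}\}$. Lemma~\ref{lem:hid} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lc}, Part A}

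In this section $\lesssim$ hides constants and powers of $\log n$. Densities are taken upper semicontinuous. Cubes and parallelepipeds are dilated about their centers. We use four known facts.

\begin{enumerate}
\item[(F1)] Every $f\in\mathcal L_d$ satisfies $f(y)\le Ce^{-c|y|}$; see \citet{ks}.
\item[(F2)] Let $\rho(P,P')=\sup_A|P(A)^{1/2}-P'(A)^{1/2}|$, where $A$ ranges over parallelepipeds. The empirical measure $\hat P_\ell$ of $\ell\le n$ draws from $P$ satisfies $\rho(\hat P_\ell,P)\le\varrho_\ell:=C_1(\log n/\ell)^{1/2}$ with probability at least $0.9$. This is the relative Vapnik--Chervonenkis inequality \citep[Section 5.1]{bbl}.
\item[(F3)] For a convex body $K$ and $y\in K$, let $M_K(y)=(K-y)\cap(y-K)$ be the centered Macbeath region. By \citet{bl}, for all $v>0$,
\[
\vol\{y\in K:\vol\,M_K(y)\le v\}\le Cv^{2/(d+1)}\vol(K)^{(d-1)/(d+1)}.
\]
For $d=1$ this is immediate.
\item[(F4)] If $g$ is concave on $3Q$, where $Q$ is a cube of side $b$, then $|g|$ and $b|\nabla g|$ are bounded on $2Q$ by $Cb^{-d}\int_{3Q}|g|$ \citep[Section 6.3]{eg}.
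\end{enumerate}

A log-concave density is unimodal on every line. With (F1), this gives $\int|f(y+v)-f(y)|\,dy\le C|v|$. Let $\bar f$ be the average of $f$ over the cells of a grid of mesh $n^{-3}$ in $[-n,n]^d$, and zero outside. Then
\begin{equation}\label{eq:grid}
H^2(f,\bar f)\le\int|f-\bar f|\le Cn^{-3}.
\end{equation}
Record the grid cell of each observation, counting the outside as one more cell. This takes $Cn\log n$ bits, and Lemma~\ref{lem:fac} gives $\eta\le C/n$. That settles $d\ge4$, so from now on $d\le3$.

We first compress a sample whose density is known to lie in
\[
\mathcal N_\ell(\hat f)=\{f\in\mathcal L_d:\rho(P_f,P_{\hat f})\le3\varrho_\ell\},\qquad\hat f\in\mathcal L_d,\quad\ell\le n.
\]

\begin{lemma}\label{lem:cov}
Let $\tau\ge C_2\log n/\ell$, with $C_2$ a large constant. There are parallelepipeds $\Pi_i$ with centers $a_i$, and numbers $t_i\in[\tau,e^2]$, depending only on $\hat f$ and $\tau$, such that for every $f\in\mathcal N_\ell(\hat f)$:
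\begin{enumerate}
\item[(a)] $\hat f(a_i)\vol(\Pi_i)\asymp t_i$, and both $\log f$ and $\log\hat f$ are within $C$ of $\log\hat f(a_i)$ on $4\Pi_i$;
\item[(b)] $\#\{i:t\le t_i<2t\}\lesssim t^{-(d-1)/(d+1)}$ for every $t$;
\item[(c)] $P_f\{(\bigcup_i\Pi_i)^c\}\lesssim\tau^{2/(d+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f=e^g$, let $K_j=\{g\ge-j\}$, so that $\vol(K_j)\le e^j$. Say that $y$ is in layer $j$ if $1-j\le g(y)<2-j$. For such $y$, put
\[
M(y)=M_{K_j}(y),\qquad t_f(y)=f(y)\vol\,M(y)\le e^2.
\]
Put $t_f=0$ where $f=0$. By concavity, $|g-g(y)|\le2$ on $y+M(y)$. When $t_f(y)>0$, Auerbach's lemma gives a centered parallelepiped with $\Pi(y)\subset M(y)\subset d\,\Pi(y)$.

By (F1), only layers with $j\ge-C$ occur. Those with $j>C\log n$ have total probability at most $1/n$, and $t_f<1/n$ on them. Applying (F3) to each remaining layer gives
\begin{equation}\label{eq:wet}
P_f(t_f\le t)\lesssim t^{2/(d+1)},\qquad t\ge1/n.
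\end{equation}

\paragraph{Comparing two densities.}
Let $f'=e^{g'}$ be log-concave, with $\rho(P_f,P_{f'})\le3\varrho_\ell$, and suppose that $t_f(y)\ge C_2\log n/\ell$. We claim that
\begin{equation}\label{eq:transfer}
|g'-g(y)|\le C\ \text{ on }y+\tfrac12\Pi(y),\qquad t_{f'}(y)\ge c\,t_f(y).
\end{equation}
Cut $y+\Pi(y)$ into $8^d$ congruent cells. For large $C_2$, the probabilities of each cell under $f$ and $f'$ agree within a factor of two. So each cell contains a point where $g'\ge g(y)-C$ and a point where $g'\le g(y)+C$.

The points of the first kind in the corner cells have a convex hull that contains $y+\frac12\Pi(y)$. This gives the lower bound on $g'$. Take a point $z\in y+\frac14\Pi(y)$ of the second kind. For each $v\in y+\frac12\Pi(y)$, we can write $z=v/4+3v'/4$ with $v'\in y+\frac12\Pi(y)$. Thus $g'(v)\le4g'(z)-3g'(v')\le g(y)+C$. Finally, concavity gives $g'\ge g'(y)-1$ on $y+c\,\Pi(y)$, which proves the second part of (\ref{eq:transfer}).

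\paragraph{The cover.}
If $z=y+\epsilon w$ with $w\in M_K(y)$ and $0<\epsilon<1$, then
\begin{equation}\label{eq:eng}
(1-\epsilon)M_K(y)\subset M_K(z)\subset(1+\epsilon)M_K(y).
\end{equation}
The first inclusion follows from convexity. For the second, if $v\in M_K(z)$, then $y\pm v/(1+\epsilon)$ is a convex combination of $z\pm v$ and $y-w$.

Now use the layers and regions of $\hat f$, and take $\epsilon=1/(24d)$. Group the points with $t_{\hat f}\ge\tau$ by their layer $j$ and by the dyadic interval $[t,2t)$ that contains $t_{\hat f}$. In each group choose a maximal family of points $a_i$ for which the sets $a_i+\epsilon M(a_i)$ are disjoint. Put $t_i=t_{\hat f}(a_i)$ and $\Pi_i=a_i+\frac18\Pi(a_i)$. Then (a) follows from (\ref{eq:transfer}), applied with $\hat f$ as the first density.

The disjoint sets have volume of order $te^j$. By (\ref{eq:eng}), they lie in $\{z\in K_j:\vol\,M_{K_j}(z)\le Cte^j\}$. By (F3), there are at most $Ct^{-(d-1)/(d+1)}$ of them in each group. This proves (b).

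For any $y$ in a group, $y+\epsilon M(y)$ meets some $a_i+\epsilon M(a_i)$ from that group. By (\ref{eq:eng}), $M(y)\subset2M(a_i)$, and so $y\in a_i+3\epsilon M(a_i)\subset\Pi_i$. An uncovered point therefore has $t_{\hat f}<\tau$, and hence $t_f\le C\tau$ by (\ref{eq:transfer}). Now (c) follows from (\ref{eq:wet}).
\end{proof}

\begin{lemma}\label{lem:loc}
For samples of any size at most $\ell$, there is a deterministic summary with $\lesssim n^{\beta_d}$ bits whose insufficiency over $\mathcal N_\ell(\hat f)$ is less than $(\log n)^{-4}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cov} with $\tau=C_2\log n/\ell$ for $d\le2$, and with $\tau=\max\{n^{-2/9},C_2\log n/\ell\}$ for $d=3$. By (c), the expected number of uncovered observations is $\lesssim\ell\tau^{2/(d+1)}\lesssim n^{\beta_d}$.

Map $\Pi_i$ affinely to $[-1,1]^d$. In these coordinates, let $g$ and $\hat g$ be $\log f$ and $\log\hat f$ minus $\log\hat f(a_i)$. By (a) and concavity, both are bounded and $C$-Lipschitz on $[-3,3]^d$. Their negative Laplacians $\nu$ and $\hat\nu$ are positive measures with mass at most $C$ on $[-2,2]^d$.

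Cut $[-1,1]^d$ into cubes $Q$ of side $b\asymp(\ell t_i)^{-1/(d+4)}$, with $b\le1/2$. By (b), the total number $m$ of these cubes, over all $i$, satisfies
\begin{equation}\label{eq:m}
m\lesssim\sup_{\tau\le t\le e^2}t^{-\frac{d-1}{d+1}}(\ell t)^{\frac d{d+4}}\lesssim
\begin{cases}n^{1/5},&d=1,\\ n^{1/3},&d=2,\\ n^{4/9},&d=3.\end{cases}
\end{equation}
If $\tau>e^2$ there are no cubes, and all observations are uncovered.

\paragraph{Bounding the curvature.}
Put $z_Q=\log n+b^{-d}\hat\nu(5Q)$. These numbers depend only on $\hat f$, and $\sum_Qz_Q\le Cm\log n$. We claim that
\begin{equation}\label{eq:curv}
\nu(3Q)\le Cz_Qb^d.
\end{equation}
Let $\zeta$ be a rescaled smooth cutoff that equals one on $3Q$ and is supported in $5Q$. With $\Delta$ now denoting the Laplacian,
\[
\int\zeta e^g\,d\nu=\int\zeta e^g|\nabla g|^2-\int e^g\Delta\zeta,
\]
and the same identity holds for $\hat g$. Hence
\[
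\nu(3Q)\le Cb^d+C\hat\nu(5Q)+C\Big|\int(e^g-e^{\hat g})\Delta\zeta\Big|.
\]
For every box $A\subset5Q$, the definition of $\mathcal N_\ell(\hat f)$ gives
\[
\Big|\int_A(e^g-e^{\hat g})\Big|\le C\Big(\frac{b^d\log n}{\ell t_i}\Big)^{1/2}+\frac{C\log n}{\ell t_i}\le Cb^{d+2}\log n.
\]
Integrating the mixed derivative $\partial_1\cdots\partial_d\Delta\zeta$ writes $\Delta\zeta$ as a signed mixture of indicators of such boxes, with total weight at most $Cb^{-2}$. This proves (\ref{eq:curv}).

\paragraph{Affine approximation.}
The Hessian of $g$ is a negative semidefinite matrix of measures, so each entry is dominated by $\nu$. Apply the $L^1$ Poincar\'e inequality twice, and then (F4). For any cube $q\subset Q$ of side $h$, this gives an affine function $p_q$ with
\begin{equation}\label{eq:aff}
|g-p_q|+h|\nabla(g-p_q)|\le Ch^{2-d}\nu(3q)\quad\text{on }2q.
\end{equation}
Let $R=m^{1/3}(\log n)^4$. Cut $Q$ into cubes $q$ of side $h=b/R_Q$, where $R_Q=\lceil Rz_Q^{1/3}\rceil$.

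By (\ref{eq:curv}) and (\ref{eq:aff}), the function $g-p_Q$ is $Cz_Qb$-Lipschitz on $2Q$. Integrating its gradient against the gradient of a cutoff for $3q$ gives $\nu(3q)\le Cz_Qbh^{d-1}$. The same argument applied to $g$ gives $\nu(3q)\le Ch^{d-1}$, so $g-p_q$ and $\nabla p_q$ are bounded on $q$. Since $\sum_q\nu(3q)\le C\nu(3Q)$,
\[
\sum_{q\subset Q}\int_q(g-p_q)^2\le Ch^{4-d}\sum_{q\subset Q}\nu(3q)^2\le Cz_Q^2b^{d+1}h^3\le\frac{Cz_Q}{R^3\ell t_i}.
\]

\paragraph{The summary.}
Order all the small cubes, and assign each covered point of $\R^d$ to the first one that contains it. For each cube, record the number of observations assigned to it and the sums of their $d$ cube coordinates, rounded to multiples of $n^{-3}$. Record the grid cell of each uncovered observation.

Let $\tilde f=\hat f(a_i)e^{p_q}$ at points assigned to a cube $q$ of $\Pi_i$, and let $\tilde f=\bar f$ at uncovered points. The summary determines $\prod\tilde f(y_i)$ as in Lemma~\ref{lem:fac}, with $\gamma\le Cn^{-2}$. By (a), the last display and (\ref{eq:grid}),
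\[
\ell H^2(f,\tilde f)\le CR^{-3}\sum_Qz_Q+Cn^{-2}\le C(\log n)^{-11}.
\]
Since $d\le3$, the number of small cubes is at most
\[
CR^d\sum_Qz_Q^{d/3}\le CR^d\sum_Qz_Q\lesssim m^{1+d/3}\lesssim n^{\beta_d},
\]
by (\ref{eq:m}). Each cube and each uncovered observation costs $O(\log n)$ bits. Declare overflow if the number of uncovered observations exceeds our bound on its mean by a factor $(\log n)^5$. Markov's inequality and Lemma~\ref{lem:fac} finish the proof.
\end{proof}

\begin{proof}[Proof of Part A]
It remains to find a suitable $\hat f$. We obtain it from summaries that have already been stored, so that choosing it costs no bits and does not alter the conditional law of the data.

Split the sample into rounds. For $\ell=1,2,4,\ldots$, the round at scale $\ell$ has $\lceil25\log n\rceil$ batches of size $\ell$. The last round and its last batch may be incomplete. Summarize every batch of the round by Lemma~\ref{lem:loc}, with a center $\hat f_\ell$. Call the center \emph{good} if $f\in\mathcal N_\ell(\hat f_\ell)$. Any fixed $\hat f_1\in\mathcal L_d$ is good, because $\rho\le1$.

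After a complete round, give each $f'\in\mathcal L_d$ a score. For each batch, with summary $T$ and reconstruction $\Gamma_T$, compute the $\Gamma_T$-probability that $\rho(\hat P_\ell,P_{f'})\le\varrho_\ell$. The score is the average over the batches. Let $\hat f_{2\ell}$ be a density with score above $1/2$, selected by a fixed rule, or $\hat f_1$ if there is none.

Suppose that $\hat f_\ell$ is good. By (F2) and Lemma~\ref{lem:loc}, the score of the true $f$ has conditional mean at least $0.8$. By Hoeffding's inequality, it exceeds $1/2$ except with probability $n^{-2}$. Two densities with scores above $1/2$ are both within $\varrho_\ell$ of a common empirical measure. Since $2\varrho_\ell\le3\varrho_{2\ell}$, the next center is then good. So all centers are good except with probability $1/n$.

Each summary is a function of its own batch and of earlier summaries. The event that the summaries take given values is therefore a product set, and the batches are independent given all the summaries. Reconstruct them independently from their $\Gamma_T$. There are $O(\log^2n)$ batches, so the total insufficiency is at most
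\[
C(\log n)^2(\log n)^{-4}+1/n\le1/\log n.
\]
The total number of bits is $\lesssim n^{\beta_d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lc}, Part B}

\begin{proof}
We use the perturbations of Section~\ref{sec:low} with $k=1$. Suppose that $f_0$ is log-concave and that there are $m$ disjoint blocks as in that section, with $m,N\to\infty$. Suppose also that, in the cube coordinates of each block,
\begin{equation}\label{eq:hess}
-\nabla^2\log f_0\succeq cN^{-1/2}I.
\end{equation}
By (\ref{eq:leib}), each perturbation satisfies
\[
\nabla^2\log(1+p)\preceq\frac{\nabla^2p}{1+p}\preceq CaN^{-1/2}I.
\]
The perturbations are smooth and vanish near the boundaries of the blocks. So for a small constant $a$, all the perturbed densities are log-concave. Their ratios to $f_0$ tend to one uniformly. They therefore belong to $\mathcal L_d$ for large $n$, provided that the mean and covariance of $f_0$ tend to $0$ and $I$.

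Take $R=\min\{m^{1/3},N^{1/d}\}$. Then $R^d\le N$, and (\ref{eq:eps}) allows a constant $\epsilon$. Lemma~\ref{lem:hid} gives
\begin{equation}\label{eq:rule}
\kappa(T)\ge c\qquad\text{whenever}\qquad B\le c\,m\min\{m^{d/3},N\}.
\end{equation}

\paragraph{The case $d\ne3$.}
Let $f_0$ be the standard Gaussian density. Cut $[0,1]^d$ into cubes of side $b\asymp n^{-1/(d+4)}$. Then $m\asymp n^{d/(d+4)}$ and $N\asymp nb^d\asymp b^{-4}$, so (\ref{eq:hess}) holds. The bound in (\ref{eq:rule}) has order
\[
\min\big\{n^{\frac{d(d+3)}{3(d+4)}},\ n\big\}.
\]
This is $n^{4/15}$ for $d=1$, $n^{5/9}$ for $d=2$, and $n$ for $d\ge4$.

\paragraph{The case $d=3$.}
Let $w=n^{-1/9}$ and $f_0\propto e^{-U}$, where $U(y)=w^{-2}(|y|^2-1)_+^2$ is convex. On the shell $w\le|y|^2-1\le2w$, we have $f_0\asymp1$ and
\[
v^\top\nabla^2U(y)\,v\ge8w^{-2}(y\cdot v)^2+4w^{-1}|v|^2.
\]
Choose order $1/w$ points on the sphere $|y|^2=1+3w/2$ that are $w^{1/2}$ apart. Around each, take a box with radial side $c_3w$ and tangential sides $c_3w^{1/2}$. For a small constant $c_3$, these boxes are disjoint and lie in the shell.

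Let $v_1$ be the component of $v$ along the radial axis of a box. Within that box, $|y\cdot v|\ge|v_1|-Cc_3w^{1/2}|v|$. The quadratic form above is therefore at least $c(w^{-2}v_1^2+w^{-1}|v|^2)$.

Cut each box into $b^{-3}$ copies scaled by $b$, where $1/b=\lceil n^{1/9}\rceil$. These are our blocks. In their cube coordinates, $\nabla^2U\succeq cb^2I$. Moreover,
\[
m\asymp w^{-1}b^{-3}\asymp n^{4/9},\qquad N\asymp nw^2b^3\asymp n^{4/9}\asymp b^{-4},
\]
so (\ref{eq:hess}) holds. The density $f_0$ has mean zero and covariance tending to $I/5$. We dilate the whole family by $\sqrt5$, which changes none of the other conditions. The bound in (\ref{eq:rule}) has order $n^{8/9}$, and the claim follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Acharya et~al.(2020)]{act} J. Acharya, C. L. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Trans. Inform. Theory}, 66, 2020.

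\bibitem[Alpert(1993)]{alpert} B. K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24, 1993.

\bibitem[B\'ar\'any and Larman(1988)]{bl} I. B\'ar\'any and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.

\bibitem[Barnes et~al.(2020)]{bho} L. P. Barnes, Y. Han, and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem[Birman and Solomyak(1967)]{bs} M. S. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 73, 1967.

\bibitem[Boucheron et~al.(2005)]{bbl} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.

\bibitem[Brown et~al.(2004)]{bclz} L. D. Brown, A. V. Carter, M. G. Low, and C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Ann. Statist.}, 32, 2004.

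\bibitem[Cand\`es(1999)]{candes} E. J. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.}, 6, 1999.

\bibitem[Carter(2002)]{carter} A. V. Carter. Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.}, 30, 2002.

\bibitem[Evans and Gariepy(1992)]{eg} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem[Ewald et~al.(1970)]{elr} G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 17, 1970.

\bibitem[Hayashi and Tan(2018)]{ht} M. Hayashi and V. Y. F. Tan. Minimum rates of approximate sufficient statistics. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem[Jacobs et~al.(2023)]{jacobs} P. M. Jacobs, L. Patel, A. Bhattacharya, and D. Pati. Memory efficient and minimax distribution estimation under Wasserstein distance using Bayesian histograms. arXiv:2307.10099, 2023.

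\bibitem[Kim and Samworth(2016)]{ks} A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 44, 2016.

\bibitem[Koopman(1936)]{koopman} B. O. Koopman. On distributions admitting a sufficient statistic. \emph{Trans. Amer. Math. Soc.}, 39, 1936.

\bibitem[Kremer et~al.(1999)]{knr} I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 8, 1999.

\bibitem[Le~Cam(1964)]{lc64} L. Le Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.}, 35, 1964.

\bibitem[Le~Cam(1974)]{lc74} L. Le Cam. On the information contained in additional observations. \emph{Ann. Statist.}, 2, 1974.

\bibitem[Madrid~Padilla and Scott(2015)]{ps} O. H. Madrid Padilla and J. G. Scott. Nonparametric density estimation by histogram trend filtering. arXiv:1509.04348, 2015.

\bibitem[Zhu and Lafferty(2015)]{zl} Y. Zhu and J. Lafferty. Quantized nonparametric estimation over Sobolev ellipsoids. arXiv:1503.07368, 2015.

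\end{thebibliography}
\end{document}
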